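# A Single Laplacian Eigenvalue Costs as Much Memory as a Spectral Sparsifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse-HFS algorithm for semi-supervised learning [1] reads the edges of a graph once, stores $O(n\log^2(n)/\varepsilon^2)$ of them, and preserves every Laplacian eigenvalue up to a factor $1\pm\varepsilon$. Its generalization bound involves only two of these eigenvalues, so one may hope to obtain them with far less memory than a sparsifier takes. For the minimum cut and for effective resistances, $\widetilde O(n/\varepsilon)$ bits are indeed enough. We prove that eigenvalues admit no such saving. For every index $2\le i\le n$ and every $n^{-1/2}\le\varepsilon\le\varepsilon_0$, a randomized one-pass algorithm that estimates the single number $\lambda_i$ within $1\pm\varepsilon$ needs $\Omega(n\varepsilon^{-2}\log(2n\varepsilon^2))$ bits, even on weighted graphs with $\lambda_n\le2\lambda_2$. For $\varepsilon\ge n^{-0.49}$, this is the size of an optimal spectral sparsifier up to a constant factor.

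## 1 Introduction

Graph-based semi-supervised learning (SSL) predicts missing labels by looking for a function that varies slowly along the edges of a similarity graph [2]. Much of its theory is expressed through the eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ of the graph Laplacian. The stability of the harmonic function solution (HFS) is controlled by $\lambda_2$ [3], and scalable methods are often designed to reproduce the spectrum [4].

Calandriello, Lazaric, Valko and Koutis [1] follow this approach for graphs whose edges do not fit in memory. Their algorithm, Sparse-HFS, processes the edges in blocks with the sparsifier of Kelner and Levin [5]. Their Lemma 1 states that $O(n\log^2(n)/\varepsilon^2)$ stored edges preserve all eigenvalues up to $1\pm\varepsilon$, and their Theorem 1 bounds the generalization gap in terms of $\lambda_2$ and $\lambda_n$. The analysis of [5] was later repaired and sharpened to $O(n\log(n)/\varepsilon^2)$ edges [6], and the method was extended to distributed and ridge sparsification [7]. The smallest memory we know of for one-pass sparsification is $n\varepsilon^{-2}\log(n)\operatorname{poly}(\log\log n)$ bits [8].

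All these methods obtain the eigenvalues by preserving the whole quadratic form of the Laplacian. That stronger task requires $\Omega(n\varepsilon^{-2}\log n)$ bits, because the quadratic form carries that much information about the graph [9, 10]. The argument does not extend to the spectrum. With polynomially bounded weights, all $n$ approximate eigenvalues fit in a histogram of $O(\varepsilon^{-1}\log^2n)$ bits.

Other known lower bounds also leave the question open. Bounds of Alon–Boppana type show that a graph with nearly the spectrum of a clique needs $\Omega(n/\varepsilon^2)$ edges [11, 12], but they do not constrain an algorithm that only reports numbers. Bounds for the operator norm [13] and for weighted sparsification [14] concern linear sketches, and Sparse-HFS is not a linear sketch. For unrestricted one-pass algorithms estimating $\lambda_2$, the best bound we are aware of is $\Omega(n\log n)$, inherited from connectivity [15].

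There is also good reason to expect a saving. Any one value of the quadratic form can be recovered from $\widetilde O(n/\varepsilon)$ bits [16]. Ding et al. [17] build such a sketch in one pass, and use it to approximate the minimum cut and all effective resistances in $\widetilde O(n/\varepsilon)$ bits. Like the minimum cut, $\lambda_2$ is a single number obtained by minimizing the quadratic form.

**Our contribution.** We show that each of the $n-1$ nontrivial eigenvalue guarantees in Lemma 1 of [1], taken alone, requires as many bits as an entire optimal sparsifier (Table 1). In particular, the factor $1/\varepsilon^2$ cannot be reduced by any one-pass method.

| One-pass task | Bits sufficient | Bits necessary |
|---|---|---|
| Whole quadratic form | $n\varepsilon^{-2}\log(n)\operatorname{poly}(\log\log n)$ [8] | $\Omega(n\varepsilon^{-2}\log n)$ [10] |
| Minimum cut, effective resistances | $\widetilde O(n/\varepsilon)$ [17] | $\Omega(n/\varepsilon)$ [17] |
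| $\lambda_2$, previously | as in the first row | $\Omega(n\log n)$ [15] |
| **Any one $\lambda_i$, this paper** | as in the first row | $\boldsymbol{\Omega(n\varepsilon^{-2}\log n)}$ |

*Table 1: Memory for relative error $\varepsilon$, shown for $n^{-1/5}\le\varepsilon\le\varepsilon_0$.*

Because of the sketch in [16], a hard instance must conceal the relevant test vector from both parts of the stream. We plant a hidden labeling that is slightly smooth on two blocks of edges and that neither block reveals. This idea comes from hidden matching and implicit hidden partition problems [18, 19], where it gives bounds that are at most linear in $n$. Here the labeling has $O(n)$ bits, and it must stay hidden from a memory that is about $\varepsilon^{-2}\log n$ times larger. We show this by comparing two independent inputs that lead to the same memory state. The comparison uses a truncated second moment split according to an overlap, as in the study of planted models [20, 21], and Gaussian integration by parts, as in the cavity method [22].

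## 2 Eigenvalue Estimation in One Pass

**Notation.** Vectors are written in bold and $\|\cdot\|$ is the Euclidean or spectral norm. For a weighted graph $\mathcal G$, the $i$-th smallest eigenvalue of its Laplacian is $\lambda_i(\mathcal G)$. We write $J$ for an all-ones matrix and $P=I-J/k$ for the projection onto centered vectors of $\mathbb R^k$. Logarithms are natural and $\mathrm{KL}$ is relative entropy. Every $o(1)$ refers to $k\to\infty$ with the constants fixed, uniformly in the other parameters.

**The model.** The edges arrive one at a time with their weights. Each pair of nodes appears at most once, and nothing is deleted.

**Definition 1.** *A one-pass algorithm uses $s$ bits if it is in one of at most $2^s$ states between consecutive edges. Computation and random bits are free. It $\varepsilon$-estimates $\lambda_i$ if, on every input, with probability at least $2/3$ its output lies in $[(1-\varepsilon)\lambda_i(\mathcal G),(1+\varepsilon)\lambda_i(\mathcal G)]$.*

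**Tools.** We rely on two published results besides standard inequalities. The first is due to Dumitriu, Johnson, Pal and Paquette [23]. There is an absolute constant $C_0$ such that, for all large $k$ and all $d$, the sum $S$ of $d$ independent uniform $k\times k$ permutation matrices satisfies

$$\Pr\big[\|(S+S^{\mathsf T})P\|>C_0\sqrt d\,\big]\le k^{-2}.\tag{1}$$

The second is the Gaussian covariance identity [24]. If $\mathbf z,\tilde{\mathbf z}$ are independent $\mathcal N(0,\Sigma)$ vectors and $f_1,f_2$ are smooth with bounded gradients, then

$$\operatorname{Cov}\big(f_1(\mathbf z),f_2(\mathbf z)\big)=\int_0^1\mathbb E\big\langle\Sigma\,\nabla f_1\big(r\mathbf z+\sqrt{1-r^2}\,\tilde{\mathbf z}\big),\nabla f_2(\mathbf z)\big\rangle\,dr.\tag{2}$$

## 3 A Hard Instance with Two Blocks of Edges

The instance depends on two constants $h$ and $\kappa$, an even integer $k=\Theta(n)$, and a degree $D=\Theta(1/\varepsilon^2)$. Their values are fixed in Section 4. Let $\nu=hk$, and let $i^\star$ be the index of the eigenvalue to be estimated.

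**The inputs.** We use $\nu\times k$ matrices whose rows are called *leaves* and whose columns are called *hubs*. The leaves form $h$ *layers* of size $k$. In each layer, the matrix $A$ is a sum of $D$ permutation matrices, the matrix $Y$ is one permutation matrix, and the fixed matrix $Y_0$ is the identity. Thus $Y^{\mathsf T}Y=Y_0^{\mathsf T}Y_0=hI$. The eigenvalue will measure the alignment

$$\omega=\|Y^{\mathsf T}AP\|/\sqrt D.$$

**The graph.** The *core* $\mathcal G_0$ has $2\nu$ left nodes and $2k$ right nodes, so $n_0=2(h+1)k$ in total. The weights between its sides are

$$B=\begin{pmatrix}A& DY\\ DY_0&\frac DkJ\end{pmatrix}.$$

Any two left nodes are joined with weight $D/\nu$, and any two right nodes with weight $D/k$. We take the largest even $k$ with $n_0\le n/2$, so $n_0\ge n/4$ for large $n$.

We now pad the core so that one of its extreme eigenvalues lands at index $i^\star$. Let $\Lambda=(2h+4)D$. Set $p=i^\star-2$ if $i^\star\le n-n_0+2$, and $p=i^\star-n_0$ otherwise. In both cases $0\le p\le n-n_0$. The graph $\mathcal G$ is obtained in three operations.

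1. Add $q=n-n_0-p$ nodes, joined to each other and to the whole core with weight $\Lambda/n_0$.
2. Add $p$ isolated nodes.
3. Increase the weight of every pair of nodes by $4\Lambda/n$.

The second block of the stream consists of the pairs indexed by the upper right corner of $B$. The first block consists of all other pairs. The first block therefore depends only on $A$, and the second only on $Y$. After multiplication by a common factor, all weights are positive integers of size $O(n^3)$.

**The two distributions.** A row $i$ of $A$ is *regular* if $\sum_vA_{iv}(A_{iv}-1)\le8D^2/k$. The matrix $A$ is *good* if at least half of its rows are regular and $\|AP\|^2\le\kappa D$. Let $X$ be the matrix $AP/\sqrt D$ with the irregular rows replaced by zero. For good $A$ we have $\|X\|^2\le\kappa$. Figure 1 describes how $(A,Y)$ is drawn.

> **First block.** Draw the $hD$ permutations that define $A$ independently and uniformly, conditioned on $A$ being good.
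>
> **Requests.** Every leaf $i$ requests a hub $u_i\in[k]$.
>
> - *Null case.* The vector $\mathbf u$ is uniform on $[k]^\nu$ and independent of $A$.
> - *Planted case.* Draw $\mathbf a\sim\mathcal N(0,I_k)$ and let $\mathbf z=X\mathbf a$. Given $\mathbf z$, draw independent labels $g_i\in\{\pm1\}$ with means $\sin z_i$. Independently, draw $\mathbf b$ uniformly from the vectors in $\{\pm1\}^k$ with zero sum. Draw each $u_i$ independently and uniformly from $\{v:b_v=g_i\}$.
>
> **Second block.** In each layer, give every requested hub to a uniformly chosen leaf that requested it. Match the other leaves to the unrequested hubs uniformly at random. These $h$ matchings form $Y$.

*Figure 1: The null and planted distributions.*

## 4 Theoretical Analysis

We begin with a version of Eq. 1 for matrices that are not symmetric.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that, for all large $k$ and all $1\le d\le k$, the sum $S$ of $d$ independent uniform permutation matrices satisfies $\mathbb E\|SP\|^2\le Cd$.*

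*Proof.* Since $\|S+S^{\mathsf T}\|\le2d$, Eq. 1 gives $\mathbb E\|(S+S^{\mathsf T})P\|^2\le C_0^2d+4$. Let $Q$ be a further independent uniform permutation matrix. For a centered unit vector $\mathbf v$,

$$\|S\mathbf v\|=\|QS\mathbf v\|\le\|(QS+(QS)^{\mathsf T})P\|+\|S^{\mathsf T}Q^{\mathsf T}\mathbf v\|.$$

The vector $Q^{\mathsf T}\mathbf v$ has second moment matrix $P/(k-1)$. Squaring, averaging over $Q$ and maximizing over $\mathbf v$ gives

$$\|SP\|^2\le2\,\mathbb E_Q\|(QS+(QS)^{\mathsf T})P\|^2+2\|SP\|_F^2/(k-1).$$

The matrix $QS$ has the same law as $S$, and $\mathbb E\|SP\|_F^2=d(k-1)$. Hence $C=2C_0^2+10$ works. ∎

The next lemma is the main technical result. It needs only one property of the rows of $X$, namely that they are unlikely to correlate with any fixed direction.

**Definition 2.** *A distribution $\rho$ on vectors of norm at most $2$ in $\mathbb R^k$ is $(\theta,H)$-spread if $\Pr_{\mathbf x\sim\rho}\big[|\langle\mathbf x,\mathbf w\rangle|>\theta\|\mathbf w\|\big]\le e^{-H}$ for every $\mathbf w\in\mathbb R^k$.*

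**Lemma 2.** *For all $h,\kappa\ge1$ and $\delta>0$ there is $\theta\in(0,1)$ such that the following holds for all large even $k$, with $\nu=hk$. Let $\rho$ be $(\theta,H)$-spread with $H\ge8/\theta$. Let $X$ be a random $\nu\times k$ matrix that always satisfies $\|X\|^2\le\kappa$ and whose law is at most $e^{\theta H\nu/2}\rho^{\otimes\nu}$. Then the planted request vector $\mathbf u$ generated from $X$ is within total variation distance $\delta$ of the uniform distribution on $[k]^\nu$.*

Thus even after learning a small constant times $H\nu$ bits about $X$, an observer cannot tell planted requests from random ones. We prove Lemma 2 at the end of the section, after deriving our main result from it.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large $n$, all $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and all $i^\star\in\{2,\dots,n\}$. Every one-pass algorithm that $\varepsilon$-estimates $\lambda_{i^\star}$ uses at least*

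$$c\,\frac n{\varepsilon^2}\log(2n\varepsilon^2)$$

*bits. This remains true for connected graphs with integer weights $O(n^3)$ and $\lambda_n\le2\lambda_2$, whose edges arrive in an order known in advance.*

For $\varepsilon\le n^{-1/2}$, monotonicity gives $\Omega(n^2)$ bits. For $\varepsilon\ge n^{-0.49}$, the bound is $\Omega(n\varepsilon^{-2}\log n)$. Up to a constant, this is the cost of writing down the $O(n/\varepsilon^2)$ edges of the sparsifier in [11]. At $O(\log n)$ bits per edge, the memory in Lemma 1 of [1] can therefore be reduced by at most a factor $O(\log^2n)$ in this range. The algorithm of [8] attains that reduction up to $\operatorname{poly}(\log\log n)$.

The proof shows that it is already hard to compare $\lambda_{i^\star}$ with a known threshold. The stability analysis of [1] rests on the condition $l\gamma\lambda_2>1$, where $l$ is the number of labels and $\gamma$ is the regularization weight. For a suitable $\gamma$, checking this condition with relative margin $\varepsilon$ requires the memory stated in the theorem.

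*Proof of Theorem 1.* With $C$ from Lemma 1, fix

$$\delta=\frac1{16000\,C},\qquad h=\lceil3200\,C/\delta\rceil,\qquad\kappa=4Ch,$$

and take $\theta$ from Lemma 2. Let $K\ge h$ be a sufficiently large constant depending on these, and set $D=\lfloor c_1/\varepsilon^2\rfloor$. Choosing first $c_1$ and then $\varepsilon_0$ small enough ensures

$$k/D\ge Kn\varepsilon^2\ge K,\qquad\varepsilon\sqrt D<\frac1{12800\,h},\qquad\sqrt D\ge320\,C.\tag{3}$$

**Step 1 (the eigenvalue reveals the alignment).** Let $A$ be good, and let $\sigma$ be the norm of $B$ restricted to vectors with zero sum. We have $B(\mathbf 1,-\mathbf 1)=0$. For centered $\mathbf v_1,\mathbf v_2\in\mathbb R^k$,

$$\|B(\mathbf v_1,\mathbf v_2)\|^2=hD^2\big(\|\mathbf v_1\|^2+\|\mathbf v_2\|^2\big)+2D\,\mathbf v_2^{\mathsf T}Y^{\mathsf T}A\mathbf v_1+\|A\mathbf v_1\|^2.$$

The range of $Y^{\mathsf T}AP$ consists of centered vectors. Maximizing over unit vectors and using Eq. 3 gives

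$$0\le\sigma^2-hD^2-D^{3/2}\omega\le\kappa D\le hD^{3/2}/80.\tag{4}$$

The rows of $B$ sum to $2D$ and its columns sum to $2hD$. The vectors that are constant on each side thus form an invariant subspace of the Laplacian of $\mathcal G_0$, with eigenvalues $0$ and $2(h+1)D$. On the orthogonal complement, the Laplacian acts as

$$\begin{pmatrix}4D\,I&-B\\-B^{\mathsf T}&(2h+2)D\,I\end{pmatrix}.$$

By the singular value decomposition of $B$, its extreme eigenvalues there are $(h+3)D\pm R$, where

$$R=\sqrt{(h-1)^2D^2+\sigma^2}.$$

Since $\sigma^2\le4hD^2$, we have $(h-1)D\le R\le(h+1)D$. The value $2(h+1)D$ lies between the two extremes, so

$$\lambda_2(\mathcal G_0)=(h+3)D-R,\qquad\lambda_{n_0}(\mathcal G_0)=(h+3)D+R\le\Lambda.$$

The first padding operation raises every nonzero eigenvalue by $q\Lambda/n_0\le3\Lambda$, and adds $q$ eigenvalues equal to $\Lambda+q\Lambda/n_0$ at the top. The second adds $p$ zeros. The third raises all eigenvalues except the first by $4\Lambda$. Hence $\lambda_2(\mathcal G),\dots,\lambda_n(\mathcal G)$ lie in $[4\Lambda,8\Lambda]$. By the choice of $p$, the eigenvalue $\lambda_{i^\star}(\mathcal G)$ is a known number plus or minus $R$, with a known sign.

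By Eq. 4, the values of $\sigma^2$ in the cases $\omega\le h/40$ and $\omega\ge h/20$ are separated by at least $hD^{3/2}/80$. The values of $R$ are then separated by at least

$$\frac{hD^{3/2}/80}{2(h+1)D}\ge\frac{\sqrt D}{320}.$$

An $\varepsilon$-estimate has additive error at most $8\Lambda\varepsilon\le20hD\varepsilon<\sqrt D/640$. It therefore distinguishes the two cases.

**Step 2 (the alignment separates the distributions).** Before conditioning, each row of $A$ counts $D$ independent uniform hubs. Thus $\mathbb E\sum_vA_{iv}(A_{iv}-1)\le D^2/k$, and a row is irregular with probability at most $1/8$. More than half of the rows are irregular with probability at most $1/4$. Applying Lemma 1 to each layer gives $\mathbb E\|AP\|^2\le ChD$, so the norm condition also fails with probability at most $1/4$. Hence $A$ is good with probability at least $1/2$.

In the null case $Y$ is independent of $A$. Without the conditioning, $Y^{\mathsf T}A$ is a sum of $hD\le k$ independent uniform permutation matrices. With the conditioning, Lemma 1 gives $\mathbb E\,\omega^2\le2Ch$, and so

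$$\Pr\nolimits_{\rm null}[\omega>h/40]\le3200\,C/h\le\delta.\tag{5}$$

In the planted case, fix a good $A$ and let $\boldsymbol\zeta=AP\mathbf a/\sqrt D$. For an irregular row, $g_i$ is an independent uniform sign, so $\mathbb E[g_i\zeta_i]=0$. For a regular row, $\zeta_i=z_i$ is Gaussian with variance $\Sigma_{ii}\in[1-D/k,\,1+7D/k]\subset[1/2,2]$, and

$$\mathbb E[g_i\zeta_i]=\mathbb E[z_i\sin z_i]=\Sigma_{ii}e^{-\Sigma_{ii}/2}\ge1/3.$$

Thus $\mathbb E\langle\mathbf g,\boldsymbol\zeta\rangle\ge\nu/6$.

We next check that the matchings retain a constant part of this correlation. By Eq. 2, the sum of $\sin z_i$ over one layer has variance at most $\kappa k$. Its mean is zero, so the sum of $g_i$ over that layer has second moment at most $(1+\kappa)k$. With probability $1-o(1)$, all $h$ of these sums are therefore at most $k^{2/3}$ in absolute value.

Fix such a $\mathbf g$. In each layer and for each sign, $k/2+o(k)$ leaves choose independently among $k/2$ hubs. The expected number of these hubs left unrequested is $k/(2e)+o(k)$. By the bounded differences inequality, the actual number is $k/(2e)+o(k)$ with probability $1-o(1)$. Leaves with the same label in a layer are exchangeable, so each receives its request with probability $1-1/e+o(1)$. Otherwise it receives a hub whose sign has mean $o(1)$.

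It follows that $\mathbf m=\mathbb E[Y\mathbf b\mid\mathbf g]$ satisfies $\mathbb E\|\mathbf m-(1-1/e)\mathbf g\|^2=o(k)$. Given $\mathbf g$, the vector $Y\mathbf b$ is independent of $\mathbf a$. Also $\mathbb E\|\boldsymbol\zeta\|^2\le\kappa k$. By Cauchy–Schwarz,

$$\mathbb E\langle Y\mathbf b,\boldsymbol\zeta\rangle=\mathbb E\langle\mathbf m,\boldsymbol\zeta\rangle\ge(1-1/e)\nu/6-o(k)\ge hk/10.$$

On the other hand, $\langle Y\mathbf b,\boldsymbol\zeta\rangle\le\omega\sqrt k\,\|\mathbf a\|$ and $\omega\le\sqrt{h\kappa}=2\sqrt C\,h$. Splitting on the event $\omega\ge h/20$ gives

$$\frac{hk}{10}\le\frac{hk}{20}+2\sqrt C\,hk\sqrt{\Pr[\omega\ge h/20]},$$

and therefore

$$\Pr\nolimits_{\rm planted}[\omega\ge h/20]\ge\frac1{1600\,C}=10\delta.\tag{6}$$

**Step 3 (sparse rows are spread).** Let $\mathbf y\in\mathbb N^k$ count $D$ independent uniform hubs. Set $\mathbf x=P\mathbf y/\sqrt D$ if $\mathbf y$ is regular and $\mathbf x=0$ otherwise, and let $\rho$ be the law of $\mathbf x$. Then $\|\mathbf x\|\le2$. We claim that $\rho$ is $(\theta,H)$-spread for

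$$H=\tfrac1{10}\,\theta^2D\log(k/D).$$

It is enough to consider a centered unit vector $\mathbf w$. The set $W=\{v:|w_v|>\theta/(3\sqrt D)\}$ has at most $9D/\theta^2$ elements. Let $N$ be the number of the $D$ draws that fall in $W$. We bound separately the first visits outside $W$, the first visits inside $W$, and the repeated visits. For regular $\mathbf y$,

$$|\langle\mathbf y,\mathbf w\rangle|\le\frac{\theta\sqrt D}3+\sqrt N+\Big(\sum_v(y_v-1)_+^2\Big)^{1/2}\le\frac{\theta\sqrt D}3+\sqrt N+\sqrt{\frac{8D^2}k}.$$

For large $K$ the last term is at most $\theta\sqrt D/3$. Thus $|\langle\mathbf x,\mathbf w\rangle|>\theta$ forces $N>\theta^2D/9$. Moreover,

$$\mathbb E\,(k/D)^N\le(1+|W|/D)^D\le e^{9D/\theta^2}.$$

By Markov's inequality, the event has probability at most $e^{9D/\theta^2}(D/k)^{\theta^2D/9}$. This is at most $e^{-H}$ once $\log K\ge810/\theta^4$. For such $K$ we also have $H\ge8D/\theta$.

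**Step 4 (a small memory cannot separate the distributions).** Take the median of a constant number of independent copies of the algorithm, so that its failure probability is at most $\delta$. Let $s$ be the total memory. Accept when the test of Step 1 reports large alignment. By Eqs. 5 and 6, the acceptance probability is at most $2\delta$ in the null case and at least $9\delta$ in the planted case. Fix the random bits of the algorithm so that the difference remains at least $7\delta$.

Suppose that $s\le\theta H\nu/4$, and let $M$ be the state after the first block. It has the same law in both cases. The states of probability less than $\delta2^{-s}$ have total probability at most $\delta$. Condition on any other state.

A uniform permutation of $[k]$ has density at most $k^k/k!\le e^k$ with respect to a uniform function from $[k]$ to $[k]$. If all $hD$ permutations were replaced by uniform functions, $X$ would have law $\rho^{\otimes\nu}$. Accounting also for the conditioning on goodness and on $M$, the law of $X$ is at most

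$$e^{\nu D}\cdot2\cdot\frac{2^s}\delta\cdot\rho^{\otimes\nu}\le e^{\theta H\nu/2}\rho^{\otimes\nu}.$$

Here we used $\theta H\ge8D$ and that $\nu$ is large. By Lemma 2, the planted $\mathbf u$ is conditionally within $\delta$ of uniform.

The null and planted laws of $(M,\mathbf u)$ are thus within $2\delta$ of each other. In both cases, the output is obtained from $(M,\mathbf u)$ by the same randomized procedure. This contradicts the difference of $7\delta$. Hence $s>\theta H\nu/4=\Omega(nD\log(k/D))$, and Eq. 3 gives the stated bound. ∎

*Proof of Lemma 2.* Let $\tau\in(0,1/2]$ be a small constant, chosen at the end, and set $\theta=\tau^3$. Let $X'$ be an independent copy of $X$, and put $\Sigma=XX^{\mathsf T}$ and $\Sigma'=X'X'^{\mathsf T}$. We measure how much the copies have in common by

$$\operatorname{Ov}=\max_{\boldsymbol\alpha,\boldsymbol\beta\in[-1,1]^\nu}\Big|\sum_{i\ne j}\alpha_i\beta_j\Sigma_{ij}\Sigma'_{ij}\Big|.$$

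**Step 1 (two copies have small overlap).** We show that

$$\Pr\big[\operatorname{Ov}>6\kappa^{3/2}\theta\nu\big]\le4^{-\nu}.\tag{7}$$

The maximum is attained at sign vectors. Fix $X'$ and two sign vectors, and let $\mathbf x_i$ be the rows of $X$. The sum in the definition equals $\sum_i\langle\mathbf x_i,\mathbf w_i\rangle$, where

$$\mathbf w_i=\sum_{j<i}(\alpha_i\beta_j+\alpha_j\beta_i)\,\Sigma'_{ij}\,\mathbf x_j.$$

Call $i$ a *hit* if $|\langle\mathbf x_i,\mathbf w_i\rangle|>\theta\|\mathbf w_i\|$. The vector $\mathbf w_i$ depends only on earlier rows. Under $\rho^{\otimes\nu}$, each index is therefore a hit with conditional probability at most $e^{-H}$. The probability of more than $\theta\nu$ hits is at most $2^\nu e^{-\theta H\nu}$.

Take a union bound over the $4^\nu$ pairs of sign vectors and pass to the actual law of $X$. Since $\theta H\ge8$, the probability becomes at most $8^\nu e^{-\theta H\nu/2}\le4^{-\nu}$. Under the actual law we also have $\|\mathbf w_i\|\le2\|X\|\,\|\Sigma'\|\le2\kappa^{3/2}$. With at most $\theta\nu$ hits, the sum is at most $2\kappa^{3/2}(\theta\nu+2\theta\nu)$ in absolute value. This proves Eq. 7.

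**Step 2 (small overlap makes the labels nearly uncorrelated).** Fix $X$ and $X'$. Let $\mathbf z\sim\mathcal N(0,\Sigma)$ and $\mathbf z'\sim\mathcal N(0,\Sigma')$ be independent, and define

$$f_i=1+t\sin z_i\sin z'_i,\qquad\Phi=\prod_if_i,\qquad F(t)=\mathbb E\,\Phi.$$

We show that, for $|t|\le1/2$,

$$\log F(t)\le4t^2\operatorname{Ov}+3\kappa^2\nu|t|^3.\tag{8}$$

Write $\Phi_i=\prod_{j\ne i}f_j$, so that $\frac{dF}{dt}=\sum_i\mathbb E[\sin z_i\sin z'_i\,\Phi_i]$. Since $\mathbb E\sin z_i=0$, Eq. 2 gives, for any smooth $G$ with bounded gradient,

$$\mathbb E[\sin(z_i)\,G(\mathbf z)]=\mathbb E\Big[s_i\sum_j\Sigma_{ij}\,\partial_jG(\mathbf z)\Big],\qquad s_i=\int_0^1\mathbb E_{\tilde{\mathbf z}}\cos\big(rz_i+\sqrt{1-r^2}\,\tilde z_i\big)\,dr.$$

The factor $s_i$ depends only on $z_i$ and lies in $[-1,1]$. The same identity holds for $\mathbf z'$, with factors $s_i'$ and derivatives $\partial'_j$. Applying both,

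$$\mathbb E[\sin z_i\sin z'_i\,\Phi_i]=\mathbb E\Big[s_is'_i\sum_{j,j'\ne i}\Sigma_{ij}\Sigma'_{ij'}\,\partial_j\partial'_{j'}\Phi_i\Big].$$

The terms with $j=i$ or $j'=i$ are absent because $\Phi_i$ does not involve the $i$-th coordinates.

Let $y_j=\partial_j\log f_j$ and $y'_j=\partial'_j\log f_j$, and set

$$\alpha_i=s_is_i'/f_i,\qquad\beta_j=\partial_j\partial'_j\log f_j=t\cos z_j\cos z'_j/f_j^2.$$

As $f_j\ge1/2$, we have $|y_j|,|y'_j|\le2|t|$, $|\alpha_i|\le2$ and $|\beta_j|\le4|t|$. For $j,j'\ne i$, we have $\partial_j\partial'_{j'}\Phi_i=\Phi_i\,(y_jy'_{j'}+\mathbb 1\{j=j'\}\beta_j)$. Writing $\Sigma_0,\Sigma_0'$ for the off-diagonal parts of $\Sigma,\Sigma'$, we obtain

$$\frac{dF}{dt}=\mathbb E\Big[\Phi\cdot\Big(\sum_i\alpha_i(\Sigma_0\mathbf y)_i(\Sigma'_0\mathbf y')_i+\sum_{i\ne j}\alpha_i\beta_j\Sigma_{ij}\Sigma'_{ij}\Big)\Big].$$

Each of $\Sigma_0,\Sigma_0'$ is a difference of two positive semidefinite matrices of norm at most $\kappa$, so it has norm at most $\kappa$. In absolute value, the first sum is thus at most $8\kappa^2\nu t^2$, and the second is at most $8|t|\operatorname{Ov}$. Since $\Phi>0$, these bounds control $|\frac d{dt}\log F|$. Integrating from $F(0)=1$ gives Eq. 8.

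**Step 3 (the labels have nearly full entropy).** Let $\phi$ be the density of the planted $\mathbf g$ with respect to the uniform distribution $U$ on $\{\pm1\}^\nu$. We show that

$$\mathrm{KL}(\phi U\,\|\,U)\le5\theta\nu.\tag{9}$$

Let $r=\lfloor H\rfloor$. From the same $X$, generate $r$ label vectors using independent Gaussian vectors $\mathbf a^1,\dots,\mathbf a^r$. Let $\pi$ be their joint law given these Gaussian vectors. Relative entropy is convex, and it is superadditive against a product measure. Hence

$$r\,\mathrm{KL}(\phi U\,\|\,U)\le\mathbb E\,\mathrm{KL}(\pi\,\|\,U^{\otimes r})\le\mathbb E\log\Big(2^{r\nu}\sum\pi(\cdot)^2\Big).$$

We have $\pi\le e^{\theta H\nu/2}\pi_0$, where $\pi_0$ is the corresponding law when $X\sim\rho^{\otimes\nu}$. The law $\pi_0$ is a product over the leaves, so

$$2^{r\nu}\sum\pi_0(\cdot)^2=\Big(\mathbb E_{\mathbf x,\mathbf x'\sim\rho}\prod_{j=1}^r\big(1+\sin\langle\mathbf x,\mathbf a^j\rangle\sin\langle\mathbf x',\mathbf a^j\rangle\big)\Big)^\nu.$$

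Jensen's inequality over the Gaussian vectors now gives

$$r\,\mathrm{KL}(\phi U\,\|\,U)\le\theta H\nu+\nu\log\mathbb E_{\mathbf x,\mathbf x'}(1+\chi)^r,$$

where

$$\chi=\mathbb E_{\mathbf a}\big[\sin\langle\mathbf x,\mathbf a\rangle\sin\langle\mathbf x',\mathbf a\rangle\big]=e^{-(\|\mathbf x\|^2+\|\mathbf x'\|^2)/2}\sinh\langle\mathbf x,\mathbf x'\rangle.$$

We have $|\chi|\le\min\{1,|\langle\mathbf x,\mathbf x'\rangle|\}$. As $\rho$ is spread, $|\chi|\le2\theta$ except with probability $e^{-H}$. Therefore

$$\mathbb E(1+\chi)^r\le e^{2\theta r}+2^re^{-H}\le2e^{2\theta r}.$$

Eq. 9 follows from $H\le2r$ and $1/r\le\theta$.

**Step 4 (truncated second moment).** Let $T=k\tau^2/8$ and $\phi_0=\phi\,\mathbb 1\{\phi\le e^T\}$. Under the planted law, the negative part of $\log\phi$ has mean at most $1/e$. By Eq. 9 and Markov's inequality, the removed mass satisfies

$$\xi:=1-\mathbb E_U\phi_0\le\frac{5\theta\nu+1}T=40h\tau+o(1).$$

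Given $\mathbf g$ and $\mathbf b$, the request vector has density $\prod_i(1+g_ib_{u_i})$ with respect to the uniform distribution. Define

$$\Psi(\mathbf u)=\mathbb E_{\mathbf b}\,\mathbb E_{\mathbf g\sim U}\Big[\phi_0(\mathbf g)\prod_i(1+g_ib_{u_i})\Big].$$

This function lies below the true density of $\mathbf u$ and has mean $1-\xi$ under uniform $\mathbf u$. Let $\mathbf b'$ be an independent copy of $\mathbf b$, and put $t=\langle\mathbf b,\mathbf b'\rangle/k$. Both vectors have zero sum, so averaging over uniform $\mathbf u$ gives

$$\mathbb E\,\Psi^2=\mathbb E_t\,\mathbb E_{\mathbf g,\mathbf g'\sim U}\Big[\phi_0(\mathbf g)\phi_0(\mathbf g')\prod_i(1+tg_ig'_i)\Big].$$

The product is nonnegative and has mean one over $\mathbf g'$. The inner expectation is therefore at most $e^T$ for every $t$.

When $|t|\le\tau$, we instead use nonnegativity to replace $\phi_0$ by $\phi$. The inner expectation then becomes $\mathbb E_{X,X'}F(t)$. We always have $F(t)\le2^\nu$, so Eqs. 7 and 8 give

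$$\mathbb E_{X,X'}F(t)\le e^{\eta kt^2}+2^{-\nu},\qquad\eta=h\big(24\kappa^{3/2}\tau^3+3\kappa^2\tau\big).$$

The variable $t$ is the average of $k/2$ signs sampled without replacement from a balanced set. Hoeffding's inequality gives $\Pr[kt^2>y]\le2e^{-y/4}$ for all $y\ge0$. Integrating this tail yields $\mathbb E\,e^{\eta kt^2}\le1+16\eta$ when $\eta\le1/8$. Consequently,

$$\mathbb E\,\Psi^2\le1+16\eta+2^{-\nu}+2e^{T-k\tau^2/4}=1+16\eta+o(1).$$

The total variation distance in the statement is at most

$$\tfrac12\big(\xi+\mathbb E|\Psi-1|\big)\le\tfrac12\Big(\xi+\sqrt{16\eta+2\xi+o(1)}\Big).$$

This is below $\delta$ when $\tau$ is small enough in terms of $h,\kappa,\delta$ and $k$ is large. ∎

## 5 Conclusions and Future Work

Estimating any one nonzero Laplacian eigenvalue in a single pass requires $\Omega(n\varepsilon^{-2}\log(2n\varepsilon^2))$ bits, even on graphs whose condition number is at most two. Building a full spectral sparsifier, as Sparse-HFS does, is thus essentially the cheapest way to obtain its eigenvalue guarantee. For $\varepsilon\ge n^{-0.49}$, only a $\operatorname{poly}(\log\log n)$ factor separates our bound from the algorithm of [8].

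The theorem concerns the spectral quantities that enter the guarantees of graph-based SSL. It does not bound the memory needed only to predict labels. Our hard graphs are weighted, as the setting of [1] allows, and we have not optimized the constants. We do not know whether the same bound holds for simple unweighted graphs, for edges in random order, or for a constant number of passes. Lemma 2 applies to any spread distribution of rows, so it may be useful for the first of these questions.
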